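# Universality of Strongly Rayleigh Distributions and the Limits of Exponentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly Rayleigh (SR) measures are a standard model for random diverse subsets. Mariet, Sra and Jegelka proposed to tune such a measure by raising it to a power. This raises two questions: when is the result still SR, and how close is it to an SR measure otherwise? Exponentiation preserves the support, so both questions concern the space of SR measures with a prescribed support. We prove a universality theorem for this space. Already for measures on three-element sets, it can have the homotopy type of any finite simplicial complex, and deciding whether it is nonempty is hard for the existential theory of the reals. The proof rests on an exact correspondence between a class of SR measures and trilinear forms of norm at most one. The same correspondence determines which sets of exponents can preserve the SR property, and shows that an exponentiated determinantal point process can be doubly exponentially far from every SR measure. Finally, we classify the measures of full support that are SR at all small exponents, and those that are SR at all exponents.

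## 1 Introduction

Strongly Rayleigh measures [7] combine strong negative dependence with useful closure properties, and they include determinantal point processes (DPPs). The qualities of individual items can be changed inside the class, by applying external fields. It is much less clear how to change the strength of the repulsion between items.

Mariet, Sra and Jegelka [23] introduced *Exponentiated Strongly Rayleigh* (ESR) measures $\nu\propto\mu^p$ for this purpose. They showed that $\nu$ is SR in some cases and not in others, and left open the description of the cases in which it is. They also bounded the mixing time of a swap chain in terms of the pointwise ratio between $\nu$ and the nearest SR measure.

Behind both problems lies a more basic one. Suppose that the feasible subsets are fixed. What does the space of SR measures on them look like, and can one move through it? For measures on pairs, every exponent in $(0,1]$ preserves the SR property, so letting $p\to0$ contracts the space to the uniform measure. The same holds for subsets of any fixed size in the larger class of strongly log-concave measures [4, 11].

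We show that for SR measures on triples the space can be as complicated as an arbitrary finite complex. In particular, no continuous tuning rule within the SR class can play the role of exponentiation.

**Summary of contributions.**

- A universality theorem: spaces of SR measures with a prescribed support realize every finite homotopy type, and recognizing the supports of SR measures is $\exists\mathbb R$-hard (Theorem 1 and Corollary 1).
- An exact parametrization of the SR measures whose items lie on the sides of a triangle (Theorem 2).
- A characterization of the sets $\{p:\mu^p\text{ is SR}\}$ (Theorem 3).
- For full support, a classification of the measures that are SR at all small exponents, and at all exponents (Theorem 4). Among real positive definite kernels, the block-diagonal examples of [23] are the only ones of the second kind.
- A doubly exponential lower bound on the distance from an exponentiated DPP to the SR class (Theorem 5).

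### 1.1 Related work

Choe, Oxley, Sokal and Wagner [15] proved that the support of a homogeneous SR measure is the set of bases of a matroid. They asked which matroids occur; these are said to have the *weak half-plane property*. Complex-representable matroids have it [15], and the Fano matroid does not [8]. Brändén and González D'León [10] found further obstructions, and Amini and Brändén [3] found non-representable examples using Jordan algebras. Testing a *given* polynomial for hyperbolicity or stability is coNP-hard [28, 14]. We know of no earlier hardness result for the existence of a stable polynomial with a given support.

Without a support constraint, natural spaces of stable polynomials are balls [9, 17]. Baker, Huh, Kummer and Lorscheid [5] proved that the Lorentzian polynomials with a given support form a ball with part of its boundary removed. They also used the Betsy Ross matroid to show that stable polynomials can behave differently. Theorem 1 is an analogue of Mnëv's theorem on realization spaces [24]. It does not follow from that theorem, because an SR measure need not come from a realization of its matroid.

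Our proof borrows two ideas. Saunderson [28] related the hyperbolicity of a cubic to a norm bound on a cubic form. Partial versions of Dowling geometries [18] have been used to encode algebraic problems in other notions of representability [22].

Exponentiated DPPs can be sampled efficiently for $p\le1$ [4]. Their normalizing constant can be approximated at $p=2$ [13], and is hard to approximate for very large $p$ [25]. Purbhoo's theorem [26] shows that $p=1/2$ preserves the SR property for projection DPPs of totally nonnegative subspaces. Exponent sets have also been studied for univariate Hurwitz polynomials [2]. Theorem 4 parallels Ruelle's characterization of the polynomials that have the Lee–Yang property at all temperatures [27].

## 2 Strongly Rayleigh measures with a prescribed support

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A nonnegative weight $\mu$ on subsets is SR if $f_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$ is stable. We write $\mu^p$ for the probability measure proportional to $\mu(S)^p$. We use three standard facts.

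- **(F1)** The class consisting of the stable polynomials and zero is closed under products, differentiation, identification of variables, substitution of real values, positive rescaling of variables (external fields), and limits of bounded degree [7].
- **(F2)** A nonzero real multi-affine $f$ is stable if and only if $\Delta_{ij}f:=\partial_if\,\partial_jf-f\,\partial_i\partial_jf$ is nonnegative at all real points, for all $i\ne j$ [8].
- **(F3)** A homogeneous real $f$ is *hyperbolic* with respect to $e$ if $f(e)\neq0$ and $s\mapsto f(z+se)$ is real-rooted for every real $z$. It is then hyperbolic with respect to every point in the component of $\{f\ne0\}$ that contains $e$ [19].

For a family $\mathcal B$ of subsets, let $\mathrm{SR}(\mathcal B)\subseteq\mathbb R^{\mathcal B}$ be the space of SR probability measures whose support is exactly $\mathcal B$. Our main result is the following. All proofs are in the appendices.

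**Theorem 1** (Universality). *Let $g_1,\dots,g_m$ be integer polynomials, with coefficients given in binary and degrees in unary, and let*

$$X=\{x\in[-1,1]^d: g_1(x)\ge0,\dots,g_m(x)\ge0\}.$$

*One can construct in polynomial time the set of bases $\mathcal B$ of a simple matroid of rank three such that $\mathrm{SR}(\mathcal B)$ deformation retracts onto a homeomorphic copy of $X$. In particular, $\mathrm{SR}(\mathcal B)$ is empty if and only if $X$ is.*

*For each measure in this copy, the nonzero probabilities are within a factor $3$ of one another. The retraction $\mathrm{SR}(\mathcal B)\to X$ is given by arithmetic operations and square roots.*

**Corollary 1.** *The following hold for matroids of rank three.*

1. *Every finite simplicial complex is homotopy equivalent to some $\mathrm{SR}(\mathcal B)$.*
2. *Deciding the weak half-plane property from the list of bases is $\exists\mathbb R$-hard, and hence NP-hard.*
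3. *Some matroid supports an SR measure, but none with rational probabilities.*

Adding coloops gives the same conclusions in every higher rank. Rank three is optimal, since in lower rank the spaces are contractible.

### 2.1 Triangular measures

The proof uses a class of cubics for which stability can be described exactly. The ground set is $\{1,2,3\}\sqcup E_1\sqcup E_2\sqcup E_3$, with indices read modulo 3. The $i$-th *side* is $E_i\cup\{i-1,i+1\}$. A *transversal* is a triple in $E_1\times E_2\times E_3$.

**Definition 1** (Triangular weight). A nonnegative weight $\rho$ on three-element sets is *triangular* if it vanishes on every triple contained in a side, $\rho(123)>0$, and $\rho(\{a,i,i\pm1\})>0$ for all $a\in E_i$. It is *normalized* if $\rho(123)=1$ and there are reals $\sigma_a$ with

$$\rho(\{a,i,i-1\})=e^{\sigma_a},\qquad \rho(\{a,i,i+1\})=e^{-\sigma_a}\qquad(a\in E_i).$$

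A triangular weight is normalized by a unique choice of a scalar and of external fields on $E_1\cup E_2\cup E_3$. This choice is continuous, and uses only arithmetic and square roots.

**Definition 2** (Configuration). A *configuration* $(\sigma,G,T)$ consists of reals $\sigma_a$ and arrays

$$G_{aa'}=\langle u_a,u_{a'}\rangle\quad(a,a'\in E_i),\qquad T_{abc}=T(u_a,u_b,u_c)\quad(abc\text{ a transversal}).$$

Here the $u_a$, $a\in E_i$, are unit vectors in a Euclidean space $V_i$, and $T$ is a trilinear form on $V_1\times V_2\times V_3$ with $|T(u,v,w)|\le|u||v||w|$. Only $\sigma$ and the arrays are part of the data.

We use variables $z_1,z_2,z_3$ for the items $1,2,3$, and $y_a$ for the others. Put

$$\alpha_i=\sum_{a\in E_i}e^{\sigma_a}y_a,\qquad \beta_i=\sum_{a\in E_i}e^{-\sigma_a}y_a,\qquad t_i=z_i+\alpha_{i-1}+\beta_{i+1},$$

$$q_i=\sum_{a,a'\in E_i}G_{aa'}y_ay_{a'},\qquad T(y)=\sum_{abc} T_{abc}\,y_ay_by_c .$$

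**Theorem 2** (Triangular SR measures). *The formula*

$$f_\rho=t_1t_2t_3-t_1q_1-t_2q_2-t_3q_3-2T(y)\tag{2.1}$$

*defines a homeomorphism from configurations onto normalized triangular SR weights. For distinct $a,a'\in E_i$ and for transversals $abc$,*

$$\begin{aligned}\rho(\{i,a,a'\})&=D_{aa'}:=2\cosh(\sigma_a-\sigma_{a'})-2G_{aa'},\\ \rho(\{a,b,c\})&=W_{abc}:=2\cosh(\sigma_a+\sigma_b+\sigma_c)-2T_{abc}.\end{aligned}\tag{2.2}$$

*The weight of any other triple not contained in a side is a monomial in the $e^{\pm\sigma}$, multiplied by $D_{aa'}$ if the triple contains two elements $a,a'$ of one $E_i$.*

Formula (2.1) has the shape of a $3\times3$ Hermitian determinant, with an arbitrary form of norm at most one replacing the product of the off-diagonal entries.

A set $\mathcal T$ of transversals is a *partial Latin square* if any two of its members share at most one item. Let $\mathcal B(\mathcal T)$ consist of the triples that are neither in $\mathcal T$ nor contained in a side. The sides and the members of $\mathcal T$ pairwise meet in at most one item, so $\mathcal B(\mathcal T)$ is the set of bases of a simple matroid of rank three.

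Since $G_{aa'}\le1$ and $T_{abc}\le1$, a configuration gives support $\mathcal B(\mathcal T)$ exactly when:

- **(R1)** no distinct $a,a'\in E_i$ have both $G_{aa'}=1$ and $\sigma_a=\sigma_{a'}$;
- **(R2)** $abc\in\mathcal T$ if and only if $T_{abc}=1$ and $\sigma_a+\sigma_b+\sigma_c=0$.

We then say that the configuration *realizes* $\mathcal T$. The next lemma shows that the support alone forces arithmetic relations.

**Lemma 1.** *Let a configuration realize $\mathcal T$. The following hold for any ordering of the three sides.*

1. *If $abc,\ a'bc'\in\mathcal T$, then $G_{aa'}=G_{cc'}$.*
2. *If $a_ib_jc_{ij}\in\mathcal T$ for $i,j\in\{0,1\}$, where the $c_{ij}$ need not be distinct, then $G_{c_{00}c_{11}}+G_{c_{01}c_{10}}=2G_{a_0a_1}G_{b_0b_1}$.*
3. *Let $N\in\{2,3\}$. Suppose that $a_ib_jc_{i+j}\in\mathcal T$ for all $i,j\in\mathbb Z_N$, where $\{a_i\},\{b_i\},\{c_i\}$ have $N$ elements each. On each of these sets, $\sigma$ is constant and the off-diagonal entries of $G$ equal $-1/(N-1)$.*

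## 3 Exponents that preserve the SR property

Define the *exponent set* $P(\mu)=\{p>0:\mu^p\text{ is SR}\}$.

### 3.1 Arbitrary support

One might expect $P(\mu)$ to be an interval when $\mu$ is SR. In fact it obeys no constraint beyond the elementary ones.

**Theorem 3** (Exponent sets). *A set $P\subseteq(0,\infty)$ equals $P(\mu)$ for some SR measure $\mu$ if and only if it contains $1$, is closed in $(0,\infty)$, and has finitely many connected components. The measure can be taken to be homogeneous, with at most $18$ items for each component of $(0,\infty)\setminus P$.*

For example, there is an SR measure whose exponent set is $\{1,\sqrt2\}\cup[\pi,4]$.

### 3.2 Full support

When every subset has positive probability, the extreme exponents impose a rigid structure. Consider the repulsive pair interactions

$$\mu(S)\propto\exp\Big(\sum_{i\in S}h_i-\sum_{\{i,j\}\subseteq S}J_{ij}\Big),\qquad J_{ij}=J_{ji}\ge0.\tag{3.1}$$

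**Theorem 4** (Classification). *Let $\mu(S)>0$ for all $S\subseteq[n]$.*

*(a) The following are equivalent:*

- *$P(\mu)$ contains arbitrarily small exponents;*
- *$P(\mu)$ contains an interval $(0,\varepsilon]$;*
- *$\mu$ has the form (3.1), and the graph $\{ij:J_{ij}>0\}$ is a disjoint union of cliques.*

*(b) The following are equivalent:*

- *$P(\mu)$ contains both arbitrarily small and arbitrarily large exponents;*
- *$P(\mu)=(0,\infty)$;*
- *$\mu$ has the form (3.1), and $J_{ij}\ge\min(J_{ik},J_{jk})$ for all distinct $i,j,k$.*

In (b), the items are the leaves of a tree, and the repulsion between two items grows with the depth of their last common ancestor. Such interactions are familiar from discrete convex analysis [21] and from hierarchical Coulomb gases [12]. For these models, the exponent can be tuned freely without losing any consequence of the SR property.

**Corollary 2.** *Let $L$ be real symmetric and positive definite. Then $\det(L[S])^p$ is SR for every $p>0$ if and only if, up to a permutation, $L$ is block diagonal with blocks of size at most two.*

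## 4 Lower bounds for $r$-closeness

For a probability measure $\nu$, let

$$r^*(\nu)=\inf\{r\ge1:\ r^{-1}\rho\le\nu\le r\rho\ \text{ for some SR probability measure }\rho\}.$$

This quantity governs the swap-chain bound of [23, Theorem 3]. We require the inequalities on all sets, as the comparison argument for that bound does. Thus $\rho$ and $\nu$ have the same support.

Taking $\rho=\mu$ gives $r^*(\mu^p)\le\mu_{\min}^{-|p-1|}$, where $\mu_{\min}$ is the least nonzero probability [23, Proposition 2]. Optimizing over the entire SR class may gain very little.

**Theorem 5** (E-DPP closeness). *For every integer $m\ge0$ there is a real kernel $L\succeq0$ of rank three on $3m+12$ items whose $3$-DPP $\mu$ satisfies $\log(1/\mu_{\min})=O(2^m)$ and*

$$r^*(\mu^p)\ge2^{\,|p-1|\,2^{m-1}}\qquad\text{for all }p>0.$$

*For each fixed $p$, half of this lower bound holds for the $3$-DPP with kernel $L+\varepsilon I$, for all sufficiently small $\varepsilon>0$.*

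The quantity is also hard to estimate.

**Corollary 3.** *For the uniform measure $\nu$ on the bases of a rank-three matroid, it is $\exists\mathbb R$-hard to distinguish $r^*(\nu)\le3$ from $r^*(\nu)=\infty$.*

Measures on triples are easy to sample. These two results therefore limit the method of comparison with SR measures, and make no claim that sampling itself is hard.

## 5 Conclusion and extensions

The SR measures on a fixed family of triples can encode any bounded system of weak polynomial inequalities over the integers. Exponentiation can enter and leave the SR class at arbitrarily prescribed exponents, and can move doubly exponentially far from it. Among measures of full support, the hierarchical pair interactions are exactly those for which it never leaves.

Two questions remain. We have not shown that the weak half-plane property belongs to $\exists\mathbb R$, since its definition has a second quantifier. We also do not know whether every SR measure of the form (3.1) remains SR for all $p\in(0,1]$.

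## A Triangular measures

**Proof of Theorem 2.**

*Coefficients.* For the moment, let $G$ be any symmetric arrays with unit diagonal, and let $T$ be any array. Put $\ell_i=\alpha_{i-1}+\beta_{i+1}$ and

$$\delta_i=\alpha_i\beta_i-q_i=\sum_{\{a,a'\}\subseteq E_i}D_{aa'}y_ay_{a'},$$

where the sum is over two-element subsets. Expanding (2.1) gives

$$\begin{aligned}z_1z_2z_3&+\sum_i z_{i-1}z_{i+1}\ell_i+\sum_i z_i\big(\delta_i+\alpha_i\alpha_{i+1}+\beta_{i-1}\alpha_{i+1}+\beta_{i-1}\beta_i\big)\\&+\sum_i\ell_i\delta_i+\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3-2T(y).\end{aligned}$$

This polynomial is multi-affine and has the coefficients stated in the theorem. By Definition 1 and (2.2), the data $(\sigma,G,T)$ are recovered continuously from the coefficients.

*Three variables.* For real numbers $q_1,q_2,q_3,R$, let $F(t)=t_1t_2t_3-\sum_iq_it_i+R$. Then

$$\Delta_{12}F=q_3t_3^2-Rt_3+q_1q_2,$$

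and symmetrically for the other pairs. By (F2), $F$ is stable if and only if

$$q_1,q_2,q_3\ge0\quad\text{and}\quad R^2\le4q_1q_2q_3.\tag{A.1}$$

*Configurations give SR weights.* For a configuration, $D_{aa'}$ and $W_{abc}$ are nonnegative. So the polynomial $f$ in (2.1) generates a normalized triangular weight. For every real $y$, condition (A.1) holds with $R=-2T(y)$, and hence $f(\cdot,y)$ is real stable in $z$.

It follows that $f$ is hyperbolic with respect to the point $e$ given by $z=(1,1,1)$, $y=0$. Moreover, $f>0$ on the segment from $e$ to any positive vector $v$. By (F3), $f$ is hyperbolic with respect to $v$, so $f(w+\mathrm iv)\ne0$ for every real $w$. Thus $f$ is stable.

*SR weights give configurations.* Let $\rho$ be normalized, triangular and SR. The coefficient of $z_{i-1}z_{i+1}$ in $f_\rho$, viewed as a polynomial in $z$, is $\ell_i$. Substituting $t_i=z_i+\ell_i$ therefore gives

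$$f_\rho=t_1t_2t_3-\sum_it_iq_i(y)+R(y)$$

for some quadratic forms $q_i$ and a cubic form $R$. By (F1), condition (A.1) holds for every real $y$.

Take $z_i=0$ and $y$ supported on $E_i$. Then $t_i=0$, and $f_\rho=0$ for all values of $t_{i-1},t_{i+1}$, because only variables of the $i$-th side are nonzero. So for $j\ne i$, the form $q_j$ vanishes on $\mathbb R^{E_i}$. Since $q_j$ is positive semidefinite, this subspace lies in its kernel. Hence $q_j$ depends only on the variables in $E_j$. Its diagonal entries are 1, because the coefficient of $z_jy_a^2$ in $f_\rho$ is zero for $a\in E_j$.

By (A.1), $R$ vanishes whenever all variables of one $E_i$ vanish. Being cubic, it is therefore trilinear. Write $q_i=|\sum_{a\in E_i}y_au_a|^2$, with unit vectors $u_a$ spanning a space $V_i$. Then (A.1) says that $T=-R/2$ descends to a trilinear form of norm at most one on $V_1\times V_2\times V_3$. ∎

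**Proof of Lemma 1.** Define a bilinear product by $\langle u*v,w\rangle=T(u,v,w)$, so that $|u*v|\le|u||v|$. If $abc\in\mathcal T$, then $\langle u_a*u_b,u_c\rangle=1$, and therefore $u_a*u_b=u_c$.

(1) The quadratic form $u\mapsto|u|^2-|u*u_b|^2$ is positive semidefinite and vanishes at $u_a$ and $u_{a'}$. So it vanishes on their span, on which multiplication by $u_b$ is thus an isometry.

(2) Let $u=\xi_0u_{a_0}+\xi_1u_{a_1}$. By the argument for (1), the positive semidefinite form $v\mapsto|u|^2|v|^2-|u*v|^2$ vanishes at $u_{b_0}$ and $u_{b_1}$, and hence on their span. Thus

$$\Big|\sum_{i,j}\xi_i\eta_ju_{c_{ij}}\Big|^2=|\xi_0u_{a_0}+\xi_1u_{a_1}|^2\,|\eta_0u_{b_0}+\eta_1u_{b_1}|^2 .$$

Compare the coefficients of $\xi_0\xi_1\eta_0\eta_1$.

(3) Summing $\sigma_{a_i}+\sigma_{b_j}+\sigma_{c_{i+j}}=0$ over $j$ shows that $\sigma_{a_i}$ does not depend on $i$. The other two sets are treated in the same way. Any two pairs in $\mathbb Z_N$ are translates of each other, so by (1) all off-diagonal entries on the three sets have a common value $g$. By (R1), $g\ne1$. Part (2) gives $2=2g^2$ when $N=2$, and $g+1=2g^2$ when $N=3$. So $g=-1$ and $g=-1/2$, respectively. ∎

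## B Universality

We will twice use the following consequence of the Cauchy–Schwarz inequality, for matrices of compatible sizes:

$$\sum_{i,j,k}A_{ij}B_{jk}C_{ki}\le\|A\|_F\|B\|_F\|C\|_F.\tag{B.1}$$

**Proof of Theorem 1.**

*Step 1: a normal form.* We replace $X$ by the real solution set $Y$ of a system with a distinguished variable $h$ and constraints of three kinds:

$$\text{(C)}\ \ h=-\tfrac12,\qquad \text{(P)}\ \ w+w'=2xx',\qquad \text{(I)}\ \ x\ge-\tfrac12 .$$

The variables in (P) may coincide. The constraint $o+o=2oh$ defines $o=0$. The constraint $w+w=2xx'$ defines a product, and $w+w'=2xh$ defines $w'=-x-w$. Hence negations and sums can also be defined.

Add the polynomials $1\pm x_i$ to the list of the $g_j$, and introduce variables $\xi_i=x_i/2$. Choose $K$ so that $2^{K-1}$ bounds the sum of the absolute values of the coefficients of each $g_j(2\xi)$. Expanding the coefficients in binary writes $2^{-K}g_j(2\xi)$ as a sum of polynomially many terms $\pm h^l\xi^\gamma$ with $l\ge1$.

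Introduce a variable for each partial product and partial sum. Then introduce one for $h+2^{-K}g_j(2\xi)$, and impose (I) on it. Every auxiliary variable is a polynomial in $\xi$, and the constraints (I) say exactly that $2\xi\in X$. So $Y$ is homeomorphic to $X$. By the choice of $K$, **every coordinate of every point of $Y$ lies in $[-\frac12,\frac12]$**.

*Step 2: the matroid.* We build a simple graph whose vertices are properly colored by $\mathbb Z_3$. Each edge carries a *block* of items. The block is placed in $E_i$, where $i$ is the color missing from the edge. Each member of $\mathcal T$ will take one item from each edge of a triangle of the graph.

Start with the following vertex-disjoint pieces. Some pairs of items are designated as *ports*, and each port is labeled by a variable.

- For each variable, take an edge with a block of two items.
- For (C), take a triangle with blocks $\{a_i\},\{b_i\},\{c_i\}$, $i\in\mathbb Z_3$, and triples $a_ib_jc_{i+j}$. The port $a_0a_1$ has label $h$.
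- For each constraint (P), take a triangle with blocks $\{a_0,a_1\}$, $\{b_0,b_1\}$, $\{c_{00},c_{01},c_{10},c_{11}\}$, and triples $a_ib_jc_{ij}$. The ports $a_0a_1$, $b_0b_1$, $c_{00}c_{11}$, $c_{01}c_{10}$ have labels $x,x',w,w'$.
- For each constraint (I), take an edge with a block of three items. Its three pairs are ports, with labels $h,h,x$.

Next, join each port to the edge of its variable by a *wire*. Write the edge containing the port as $v_1v_2$, and the variable's edge as $v_{N-1}v_N$, orienting each so that the color increases by one. Choose $N\in\{6,7,8\}$ and new vertices $v_3,\dots,v_{N-2}$ so that the color increases by one at every step. Add the missing edges $v_lv_{l+1}$ and $v_lv_{l+2}$. Each added edge contains a new vertex, so the graph remains simple.

Let $(d_1,d_1')$ be the port, and let $(d_{N-1},d_{N-1}')$ be the variable's block. Put two new items $d_l,d_l'$ on each intermediate edge $v_lv_{l+1}$, and one new item $o_l$ on each edge $v_lv_{l+2}$. Add the triples

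$$\{d_l,o_l,d_{l+1}\},\qquad\{d_l',o_l,d_{l+1}'\}\qquad(1\le l\le N-2).$$

Two triples sharing two items would lie on the same triangle, and no triangle carries two such triples. So $\mathcal T$ is a partial Latin square. Set $\mathcal B=\mathcal B(\mathcal T)$. The construction takes polynomial time.

By Theorem 2, $\mathrm{SR}(\mathcal B)$ is homeomorphic to the product of an open orthant of external fields with the space $\mathcal R$ of configurations realizing $\mathcal T$. It suffices to deformation retract $\mathcal R$ onto a copy of $Y$.

*Step 3: from configurations to solutions.* Given a point of $\mathcal R$, assign to each variable the off-diagonal entry of $G$ on its block. By Lemma 1(1), every pair along a wire has the value of its variable, including the port.

Lemma 1(3) gives (C), and Lemma 1(2) gives (P). For (I), the three vectors of the block satisfy

$$0\le|u+u'+u''|^2=3+2(2h+x)=1+2x.$$

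We obtain a continuous map $\pi:\mathcal R\to Y$.

The value of $\pi$ determines every entry of $G$ *within* a block. The only entries not yet accounted for lie in the four-item block of (P). There, Lemma 1(1) gives $G_{c_{0j}c_{1j}}=x$ and $G_{c_{i0}c_{i1}}=x'$.

*Step 4: from solutions to configurations.* Fix a point of $Y$. We define its *standard configuration*. Let $\sigma=0$. Within blocks, let $G$ have the entries found in Step 3, and between distinct blocks let $G$ be zero. We check that these entries come from unit vectors, and define a form of norm at most one on each triangle that carries triples.

- A two-item block has a positive definite Gram matrix. On a wire triangle, take the form $(u,su_{o_l},w)\mapsto s\langle\iota u,w\rangle$. Here $\iota$ is the isometry sending $u_{d_l},u_{d_l'}$ to $u_{d_{l+1}},u_{d'_{l+1}}$.
- For (I), the Gram matrix has determinant $(1-x)(x+\frac12)\ge0$, and its smaller principal minors are positive.
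- For (C), take $u_{a_j}=u_{b_j}=u_{c_j}=e^{2\pi \mathrm ij/3}$ in three copies of $\mathbb C$, with the form $\langle uv,w\rangle$ for the real inner product.
- For (P), use the form $\langle uv,w\rangle$ on three copies of the quaternions, with the vectors described next.

Since $|w'-w|/2\le\frac12$ and $\sqrt{(1-x^2)(1-x'^2)}\ge\frac34$, there are unit imaginary quaternions $\mathbf m,\mathbf n$ with

$$\sqrt{(1-x^2)(1-x'^2)}\,\langle\mathbf m,\mathbf n\rangle=(w'-w)/2 .$$

Set

$$u_{a_0}=u_{b_0}=1,\quad u_{a_1}=x+\sqrt{1-x^2}\,\mathbf m,\quad u_{b_1}=x'+\sqrt{1-x'^2}\,\mathbf n,\quad u_{c_{ij}}=u_{a_i}u_{b_j}.$$

Then $G_{c_{00}c_{11}}=xx'-(w'-w)/2=w$ and $G_{c_{01}c_{10}}=xx'+(w'-w)/2=w'$. The other entries are correct because multiplication by a unit quaternion is an isometry.

Let $V_i$ be the orthogonal sum of the spans of the blocks in $E_i$, and let $T$ be the sum of the forms just defined. Decompose three arguments of $T$ into their block components. The value of $T$ is at most the sum, over triangles of the graph, of the products of the norms of the three components. These norms form three matrices indexed by pairs of vertices. By (B.1), $T$ has norm at most one.

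We have $T_{abc}=1$ on $\mathcal T$. Every other $T_{abc}$ is zero or equals an off-diagonal entry of $G$, and all these entries lie in $[-\frac12,\frac12]$. Hence (R1) and (R2) hold. The entries depend affinely on the point of $Y$, so we obtain a continuous map $s:Y\to\mathcal R$ with $\pi\circ s=\mathrm{id}$. By Theorem 2, every nonzero normalized weight of a standard configuration lies in $[1,3]$.

*Step 5: the deformation.* Let $(\sigma,G,T)\in\mathcal R$. We first make distinct blocks orthogonal. For $a\in E_i$ and $j\ne i$, let $a^j$ be the endpoint of color $j$ of the edge carrying $a$. For $\tau\in[0,1]$, put $\kappa(v,v')=1$ if $v=v'$, and $\kappa(v,v')=\tau$ otherwise. Define

$$G^\tau_{aa'}=G_{aa'}\prod_{j\ne i}\kappa(a^j,a'^j),\qquad T^\tau_{abc}=T_{abc}\,\kappa(a^3,b^3)\,\kappa(b^1,c^1)\,\kappa(c^2,a^2).$$

To see that this is a configuration, choose unit vectors $\eta_v$ with Gram matrix $\kappa$. Replace $u_a$, for $a\in E_i$, by $u_a\otimes\eta_{a^{i+1}}\otimes\eta_{a^{i+2}}$. View such tensors as matrices with entries in $V_i$, and use the form

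$$(A,B,C)\mapsto\sum_{j,k,l}T(A_{jk},B_{kl},C_{lj}).$$

It has norm at most one by (B.1), and it produces the arrays $G^\tau$ and $T^\tau$.

The entries $T_{abc}$ with $abc\in\mathcal T$ are unchanged. No entry that was below 1 becomes 1. So (R1) and (R2) persist as $\tau$ decreases from 1 to 0. Entries within blocks are also unchanged, so $\pi$ is constant along the path. By Step 3, $G^0$ is the array $G$ of the corresponding standard configuration.

Now keep $G^0$ fixed, and move $(\sigma,T^0)$ linearly to its standard value. For fixed $G$, the norm condition is convex in $T$. The equalities required on $\mathcal T$ hold at both ends, and hence throughout. Off $\mathcal T$, we have $T_{abc}<1$ at every positive time. Condition (R1) holds because the off-diagonal entries of $G^0$ are below 1.

Both stages are jointly continuous in the starting point and the time, and both fix $s(Y)$. So $\mathcal R$ deformation retracts onto $s(Y)\cong X$. Finally, the normalization and (2.2) express $\pi$ by arithmetic operations and square roots. ∎

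**Proof of Corollaries 1 and 3.** An equation can be written as two inequalities. A simplicial complex on $[d]$ is the set defined by $x_i\ge0$, $\sum_ix_i=1$, and $\prod_{i\in F}x_i=0$ for every non-face $F$. This proves Corollary 1(1).

Deciding whether a system of equations $x=1$, $x+y=z$, $xy=1$ has a solution in $[\frac12,2]^d$ is $\exists\mathbb R$-complete [1]. Halve the variables and apply Theorem 1. If there is no solution, then $\mathrm{SR}(\mathcal B)$ is empty. Otherwise it contains a measure within a factor 3 of the uniform measure. This proves Corollary 1(2) and Corollary 3.

For Corollary 1(3), take $X=\{x:2x^3=1\}$. Its only point cannot be obtained from the rationals by arithmetic and square roots. ∎

## C Exponent sets

**Proof of Theorem 3.**

*Necessity.* The set $P(\mu)$ is closed by (F1). By (F2) and quantifier elimination, stability is a Boolean combination of finitely many polynomial inequalities in the coefficients. Along the curve $p\mapsto(\mu(S)^p)_S$, each of these polynomials becomes a real exponential sum. Such a sum vanishes identically or has finitely many zeros. So $P(\mu)$ has finitely many components.

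*Sufficiency.* The exponent set of a product measure is the intersection of the exponent sets of its factors. It therefore suffices to realize each open interval $(a,b)\subsetneq(0,\infty)$ as the complement of an exponent set. If the interval omits 1, the resulting measure is SR.

Take $|E_1|=|E_2|=3$, $|E_3|=N$, $\sigma=0$, and parameters $W,D\in(0,1]$. In (2.2), set every $W_{abc}$ equal to $W$. Set $D_{aa'}=W$ on $E_1$ and $E_2$, and $D_{aa'}=D$ on $E_3$. All nonzero coefficients of (2.1) are then $1$, $W$ or $D$, so exponentiation replaces $(W,D)$ by $(W^p,D^p)$.

On $E_3$, we have $G=(1-\frac D2)\mathbf 1\mathbf 1^\top+\frac D2I\succ0$, and

$$\min\{y^\top Gy:\mathbf 1^\top y=1\}=1-\tfrac{N-1}{2N}D.$$

The same formula, with $(3,W)$ in place of $(N,D)$, applies on $E_1$ and $E_2$. Every entry of $T$ equals $1-W/2$. By Theorem 2, the weight is SR if and only if

$$\big(1-\tfrac W2\big)^2\le\big(1-\tfrac W3\big)^2\big(1-\tfrac{N-1}{2N}D\big),$$

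that is,

$$D\le\frac{N}{2(N-1)}\cdot\frac{W(12-5W)}{(3-W)^2}.\tag{C.1}$$

For $a=0$, take $N=9$ and $W=1$. Then (C.1) reads $D\le63/64$. With $D=(63/64)^{1/b}$, the $p$-th power fails to be SR exactly for $p<b$.

For $a>0$, take $N=4$, $W=e^{-\lambda}$ and $D=e^{-\lambda-\delta}$, with $\lambda>0$ and $\delta\ge0$. The $p$-th power fails to be SR exactly when $\psi(\lambda p)+\delta p<0$, where

$$\psi(s)=\log\frac{2(12-5w)}{3(3-w)^2},\qquad w=e^{-s}.$$

For $0<w\le1$,

$$\psi'=-\frac{w(9-5w)}{(12-5w)(3-w)}<0,\qquad \psi''=\frac{6w}{(3-w)^2}-\frac{60w}{(12-5w)^2}>0 .$$

The second inequality holds because $(12-5w)/(3-w)\ge7/2>\sqrt{10}$. So $\psi$ is strictly convex and decreases from $\log(7/6)$ to $\log(8/9)$. Let $s_0$ be its zero.

If $b=\infty$, take $\lambda=s_0/a$ and $\delta=0$.

If $b<\infty$, consider $\psi(\lambda a)/a-\psi(\lambda b)/b$. It is positive at $\lambda=s_0/a$, and tends to $(1/a-1/b)\log(8/9)<0$ as $\lambda\to\infty$. Choose $\lambda>s_0/a$ at which it vanishes, and put $\delta=-\psi(\lambda a)/a>0$. The strictly convex function $\psi(\lambda p)+\delta p$ vanishes at $a$ and $b$. So it is negative exactly on $(a,b)$. ∎

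**Proof of Theorem 4.**

*Necessity in (a).* Suppose that $\mu^p$ is SR along a sequence $p\to0$. Fix $S$ and distinct $i,j,k\notin S$. By (F1), the cubic

$$\sum_{U\subseteq\{i,j,k\}}\mu(S\cup U)^pz^{|U|}=(1+z)^3+p\,\phi(z)+O(p^2)$$

is real-rooted, where $\phi(z)=\sum_Uz^{|U|}\log\mu(S\cup U)$. Substitute $z=-1+p^{1/3}w$ and divide by $p$. The limit $w^3+\phi(-1)$ must be real-rooted, so $\phi(-1)=0$.

Thus all third differences of $\log\mu$ vanish, and $\log\mu$ is quadratic. Applying (F2) to two items gives $J_{ij}\ge0$. From now on we remove the fields $h_i$.

Restrict to three items, and write $A=e^{-pJ_{ik}}$, $B=e^{-pJ_{jk}}$, $C=e^{-pJ_{ij}}$. As a function of $z=z_k$,

$$\Delta_{ij}=(1-C)+(A+B-C-ABC)z+AB(1-C)z^2 .\tag{C.2}$$

If $J_{ij}=0$, this equals $-(1-A)(1-B)z$. Nonnegativity then forces $J_{ik}=0$ or $J_{jk}=0$. So the graph of positive interactions is a disjoint union of cliques.

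*Sufficiency in (a).* By taking products, we may assume that all $J_{ij}>0$. Put $\theta_{ij}=1-e^{-pJ_{ij}}$. For a set $F$ of edges of the complete graph, let $V(F)$ be the set of their endpoints. The unnormalized generating polynomial is

$$\sum_F\prod_{e\in F}(-\theta_e)\prod_{i\in V(F)}z_i\prod_{i\notin V(F)}(1+z_i).$$

The substitution $\sqrt p\,y_i=1+1/z_i$ maps the upper half-plane onto the lower one. Since the coefficients are real, it suffices to prove the stability of

$$g_p(y)=\sum_Fp^{-|V(F)|/2}\prod_{e\in F}(-\theta_e)\prod_{i\notin V(F)}y_i .$$

We have $|F|\ge|V(F)|/2$, with equality exactly for matchings. So as $p\to0$, $g_p$ tends to $m_{[n]}$, where

$$m_U=\sum_{M\text{ a matching in }U}\ \prod_{e\in M}(-J_e)\prod_{i\in U\setminus V(M)}y_i .$$

Apply the recursion $m_U=y_im_{U-i}-\sum_{k\in U-i}J_{ik}m_{U-i-k}$ to $U$ and to $U-j$. This gives the identity of Heilmann and Lieb [20]:

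$$\Delta_{ij}m_U=J_{ij}\,m_{U-i-j}^2+\sum_{k\in U-i-j}J_{ik}\,\Delta_{kj}m_{U-i}.$$

By induction on $|U|\ge2$, the polynomial $\Delta_{ij}m_U$ is strictly positive at all real points.

The function $\Delta_{ij}m_{[n]}/\prod_{k\ne i,j}(1+y_k^2)$ extends continuously to the compact space $(\mathbb R\cup\{\infty\})^{n-2}$. Where the coordinates in $K$ are infinite, it equals the corresponding function for $m_{[n]\setminus K}$, because $\partial_km_U=m_{U-k}$. So it has a positive minimum. The corresponding functions for $g_p$ converge to it uniformly. By (F2), $g_p$ is stable for all small $p$.

*Necessity in (b).* Part (a) gives the form (3.1). Evaluating (C.2) at $z=(AB)^{-1/2}$ gives

$$C\le A+B+2\sqrt{AB}\le4\max(A,B).$$

Letting $p\to\infty$ within $P(\mu)$ yields $J_{ij}\ge\min(J_{ik},J_{jk})$.

*Sufficiency in (b).* We first record an operation that preserves stability. Let $f$ be stable, multi-affine, and symmetric in the variables of a set $Q$. Let $0<q\le1$. Then multiplying the coefficient of each $z^S$ by $q^{\binom{|S\cap Q|}2}$ preserves stability.

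To see this, identify the variables of $Q$ with one variable $z$, and apply $z^k\mapsto q^{\binom k2}z^k$. By Laguerre's theorem, $(q^{\binom k2})_k$ is a multiplier sequence [16]. So the symbol $\sum_k\binom{|Q|}kq^{\binom k2}z^kw^{|Q|-k}$ is a product of linear forms with positive coefficients, and is stable. An operator with a stable symbol preserves stability, also in the presence of further variables [6, Theorem 1.1]. Finally, polarize $z$ back into the variables of $Q$, which preserves stability by the Grace–Walsh–Szegő theorem [6].

Now let $0=\gamma_0<\gamma_1<\dots<\gamma_N$ list zero and the positive values of $J$. For $l\ge1$, the relation "$i=j$ or $J_{ij}\ge\gamma_l$" is an equivalence. Its partitions $\Pi_l$ become finer as $l$ grows, and

$$\sum_{\{i,j\}\subseteq S}J_{ij}=\sum_{l=1}^N(\gamma_l-\gamma_{l-1})\sum_{Q\in\Pi_l}\binom{|S\cap Q|}2 .$$

Start from $\prod_i(1+z_i)$. Apply the operation to the classes of $\Pi_1,\Pi_2,\dots$ in this order, with $q=e^{-p(\gamma_l-\gamma_{l-1})}$. Each class is contained in, or disjoint from, every class treated earlier. So the required symmetry holds at each step, and the result generates $\mu^p$. ∎

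**Proof of Corollary 2.** Blocks of size at most two satisfy the condition of Theorem 4(b). Conversely, assume that this condition holds. Note that $J_{ij}>0$ exactly when $L_{ij}\ne0$.

Suppose that a clique contains three items. The least of their three interactions is attained at least twice, so we may label them with $0<C\le A=B<1$. The discriminant of (C.2) is then

$$-C(1-A)^2\big(4A-C(1+A)^2\big)<0.$$

For a real kernel on three items, however,

$$\Delta_{ij}\det(I+\mathrm{diag}(z)L)=\big(L_{ij}+z_k(L_{ij}L_{kk}-L_{ik}L_{jk})\big)^2,$$

which has discriminant zero. External fields do not change the sign of the discriminant, so this is a contradiction. ∎

## D $r$-closeness

**Proof of Theorem 5.** Let $\Theta=\{1\}\cup\{2^{2^l}:0\le l\le m\}$. Let $L$ be the Gram matrix of the following $3m+12$ vectors in $\mathbb R^3$:

- the standard basis $e_1,e_2,e_3$;
- $a_t=e_2+te_3$, $\ b_t=e_1-te_3$ and $c_t=e_1+te_2$, for $t\in\Theta$;
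- $e_2-e_3$ and $c_1\pm e_3$.

The weights of its $3$-DPP $\mu$ are squares of integer determinants, so $\log(1/\mu_{\min})=O(2^m)$.

For a measure $\rho$ with the same support as $\mu$, write $[u,v]=\rho(\{u,v,e_3\})$ and

$$N_\rho(t)=\frac{[c_t,e_1]\,[c_1,e_2]}{[c_t,e_2]\,[c_1,e_1]}.$$

This ratio is invariant under scaling and external fields, and $N_\mu(t)=t^2$. We claim that $N_\rho(t)=t^2$ for all $t\in\Theta$ whenever $\rho$ is SR.

First, restrict $\rho$ to $c_1,e_2,e_3$, in the roles of the items $1,2,3$, together with

$$E_1=\{e_2\pm e_3\},\qquad E_2=\{c_1\pm e_3\},\qquad E_3=\{c_1\pm e_2\}=\{c_2,e_1\}.$$

The restriction is triangular and SR, and its dependent transversals form the addition table of $\mathbb Z_2$. By Lemma 1(3), the two items of $E_3$ have a common value $\sigma$, and their entry of $G$ is $-1$. After normalization,

$$[c_2,e_1]=4,\qquad [c_1,e_2]=1,\qquad [c_2,e_2]=e^{\sigma},\qquad [c_1,e_1]=e^{-\sigma}.$$

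Hence $N_\rho(2)=4$.

Second, restrict $\rho$ to $e_1,e_2,e_3$, together with $E_1=\{a_t\}$, $E_2=\{b_t\}$ and $E_3=\{c_t\}$. This restriction is also triangular, and its parameters satisfy

$$N_\rho(t)=e^{-2(\sigma(c_t)-\sigma(c_1))}.$$

Since $c_s-sa_t=b_{st}$, condition (R2) gives $\sigma(a_t)+\sigma(b_{st})+\sigma(c_s)=0$ whenever $s,t,st\in\Theta$. Comparing the factorizations $t\cdot1=1\cdot t$ and $t^2\cdot1=t\cdot t$ yields

$$\sigma(c_t)-\sigma(c_1)=\sigma(a_t)-\sigma(a_1)=\sigma(c_{t^2})-\sigma(c_t).$$

So $N_\rho(t^2)=N_\rho(t)^2$, and the claim follows by induction.

Now take $t=2^{2^m}$. We have $N_{\mu^p}(t)=t^{2p}$, while $N_\rho(t)=t^2$. If $r^{-1}\rho\le\mu^p\le r\rho$, these two ratios differ by a factor of at most $r^4$. Therefore

$$r\ge t^{|p-1|/2}=2^{|p-1|2^{m-1}}.$$

Finally, $r^*$ is lower semicontinuous. Indeed, the SR probability measures form a compact set by (F1), and the inequalities defining $r^*$ pass to limits. The exponentiated $3$-DPP with kernel $L+\varepsilon I$ tends to $\mu^p$ as $\varepsilon\to0$, which proves the last assertion. ∎
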